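\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lh}{Left}
\DeclareMathOperator{\Rh}{Right}

\begin{document}

\begin{frontmatter}

\title{Unavoidable Routes and States in Optimal Picker Routing\\
for Warehouses with Long Subaisles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal picker routes in a rectangular warehouse never need a double traversal to connect cross-aisle travel. We ask how much more can be excluded when aisles are evenly spaced, subaisles are equally long, and items may lie anywhere in a subaisle. If a subaisle is longer than the warehouse is wide, every remaining pattern of cross-aisle travel without a redundant double edge is needed for some depot and pick list, up to one explicit kind of tie. With $n$ cross-aisles, enough aisles, and subaisles longer than $\lfloor 3n/2\rfloor+6$ aisle spacings, each of the $\Theta((4+\sqrt8)^n/n^{3/2})$ nontrivial states of the classical dynamic programs occurs in the unique optimal tour subgraph of some pick list. Under the same conditions, no exact deterministic aisle-by-aisle dynamic program has fewer states than this. Below $\lfloor 3n/2\rfloor-5$ spacings, one of the states can be discarded.
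\end{abstract}

\begin{keyword}
Warehousing \sep Picker routing \sep Dynamic programming \sep Lower bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

In picker routing, a worker leaves a depot, collects a list of items, and returns by as short a walk as possible. The dynamic program of Ratliff and Rosenthal \cite{rr} solves the problem for two cross-aisles with $7$ states, and that of Roodbergen and de Koster \cite{rdk} solves it for three with $25$. The extension to $n$ cross-aisles by Cambazard and Catusse \cite{cc} and Pansart et al.\ \cite{pcc} has a state space that grows roughly as $6.83^n$.

Several recent results show that these algorithms examine more routes than necessary in rectangular warehouses. Revenant et al.\ \cite{revenant} proved that double traversals can be ignored when $n=2$. Dunn et al.\ \cite{dunn} proved, for every $n$, that double traversals connecting cross-aisle travel can be ignored. Later work inferred the vertical edges of a route from its horizontal edges \cite{deterministic} and excluded further double traversals \cite{outer}. This has cut the number of transitions by factors of about $1.81$ for $n=2$ and $1.31$ for $n=3$, with the states left unchanged \cite{modified}. The closest negative results that we know of are examples in which a double traversal is necessary \cite{revenant}, and the strong NP-hardness of the problem for unbounded $n$ \cite{prunet}. Neither says which routes or states an exact method must keep.

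In this letter, we prove a converse to the theorem of Dunn et al. When subaisles are longer than the warehouse is wide, their restrictions on cross-aisle travel are the only possible ones, apart from breaking ties. We then show that, with sufficiently long subaisles and sufficiently many aisles, the nontrivial classical states can be neither removed nor merged. The required subaisle length is sharp in the first result, for at least four aisles and five cross-aisles. For the removal of states it is sharp up to an additive constant.

We use the notation of \cite{dunn}. There are $m\ge2$ vertical aisles and $n\ge2$ horizontal cross-aisles, and $V$ consists of the intersections $v_{i,j}$ of aisle $i$ with cross-aisle $j$. Adjacent aisles are at distance $1$, so the warehouse has width $m-1$, and every subaisle $v_{i,j}v_{i,j+1}$ has length $L>0$. The subaisles between two adjacent cross-aisles form a block. An instance is a finite set $P$ consisting of a depot and items. Items lie inside subaisles, with no restriction on their number or positions, and the depot may also lie at an intersection. The graph $G$ is the grid subdivided at the points of $P$, with parallel copies of edges allowed. Section \ref{prerequisites} gives the definitions and states the results, and Section \ref{proofs} proves them.

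\section{Prerequisites}
\label{prerequisites}

The edges of a closed walk through $P$, counted with multiplicity, form a \emph{tour subgraph} $T$. We write $|T|$ for its length and call $T$ \emph{minimal} if this length is as small as possible.

\begin{theoremA}[Ratliff and Rosenthal \cite{rr}]
\label{thm:euler}
The tour subgraphs are exactly the connected subgraphs of $G$ that contain $P$ and have only even degrees.
\end{theoremA}

Within one subaisle, all edge multiplicities of $T$ therefore have the same parity. If $T$ is minimal, no multiplicity exceeds two and every double edge is a \emph{bridge}, meaning that deleting both copies separates its ends. Otherwise two copies could be deleted; such double edges are called redundant in \cite{dunn}. A \emph{connecting double edge} is a stretch of an aisle, traversed twice throughout, whose two ends meet horizontal edges of $T$ and whose interior does not.

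\begin{theoremA}[Dunn et al.\ \cite{dunn}]
\label{thm:dunn}
Every instance in a rectangular warehouse has a minimal tour subgraph with no connecting double edge.
\end{theoremA}

\paragraph{Skeletons}
A \emph{grid multigraph} has its vertices in $V$, and its edges are copies of horizontal edges and of whole subaisles. A \emph{skeleton} is a connected grid multigraph with at least one edge in which:
\begin{enumerate}[(i)]
\item every degree is even;
\item every subaisle that is used is single; and
\item every horizontal edge that is used is single, or is double and a bridge.
\end{enumerate}
Its \emph{width} is the distance between its leftmost and rightmost aisles, which is at least $1$. Two skeletons are \emph{equivalent} if they have the same vertices and the same single edges. The double edges of a skeleton form a spanning tree on the components left after deleting them. Equivalent skeletons differ only in the choice of this tree, so they have equal length.

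The \emph{pattern} of a tour subgraph or skeleton is the list of its horizontal multiplicities. By parity, it determines which subaisles are traversed an odd number of times. A family of patterns is \emph{sufficient} if every instance has a minimal tour subgraph whose pattern belongs to the family. Any valid rule restricting cross-aisle travel defines a sufficient family. Our first result describes all such families.

\begin{thm}
\label{thm:converse}
\leavevmode
\begin{enumerate}[(i)]
\item If $L>m-1$, a family is sufficient if and only if it contains the zero pattern and the pattern of at least one skeleton from every equivalence class.
\item If $L\le m-1$, $m\ge4$ and $n\ge5$, some sufficient family omits an entire equivalence class.
\end{enumerate}
\end{thm}

\paragraph{States}
\emph{Cut} $c$ consists of the horizontal edges between aisles $c$ and $c+1$. The \emph{left part} of $T$ consists of its edges in this cut and all its edges further left. Let $x_j$ be the multiplicity of $v_{c,j}v_{c+1,j}$, and let $\pi$ partition $\supp x=\{j:x_j>0\}$ according to the components of the left part. We call $(x,\pi)$ the state of $T$ at the cut.

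In general, a \emph{state} is a pair $(x,\pi)$ with $0\ne x\in\{0,1,2\}^n$, where $\pi$ is a noncrossing partition of $\supp x$ and $x$ has even sum on each part. Noncrossing means that there are no $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one part and $j_2,j_4$ in another. By \cite{cc}, the number of states is
\begin{equation*}
N(n)=\sum_{k=1}^n\binom nk a_k,
\end{equation*}
where $a_k=1,3,11,45,\dots$ are the super Catalan numbers. Thus $N(2)=5$, $N(3)=23$ and $N(4)=111$. The classical algorithms add two trivial states, for a route that has not begun or has already ended. It is also shown in \cite{cc} that $N(n)+1$ is the coefficient of $z^{n+1}$ in $(1-\sqrt{1-8z+8z^2})/(4-4z)$. The dominant square-root singularity gives $N(n)=\Theta((4+\sqrt8)^n/n^{3/2})$.

To allow other choices of state, we define an \emph{aisle-by-aisle program} for a given warehouse and depot. It has fixed node sets $Q_0,\dots,Q_m$ with $|Q_0|=1$. Its arcs from $Q_{i-1}$ to $Q_i$ are an arbitrary function of the items in aisle $i$. Each such arc carries a multiset of edges from aisle $i$ and, if $i<m$, from cut $i$. The program is \emph{exact} if, for every pick list, each path from $Q_0$ to $Q_m$ carries a tour subgraph and some path carries a minimal one. It is \emph{deterministic} if the tail of an arc and the edges it carries determine its head. Grouping the steps of the classical algorithms by aisle gives exact deterministic programs with at most $N(n)+2$ nodes in each $Q_i$.

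\begin{thm}
\label{thm:states}
Let the depot be $v_{1,1}$, and let $c\ge\lfloor3n/2\rfloor$ be an integer with $m\ge c+7$ and $L>c+6$. Then:
\begin{enumerate}[(i)]
\item for every state, some pick list has a unique minimal tour subgraph, and this subgraph has the given state at cut $c$;
\item every exact deterministic aisle-by-aisle program has $|Q_c|\ge N(n)$; and
\item every exact aisle-by-aisle program, deterministic or not, has
\begin{equation*}
|Q_c|\ge\frac{(3+\sqrt2)^n+(3-\sqrt2)^n}{4}-\frac{3^n}{2}.
\end{equation*}
\end{enumerate}
\end{thm}

The subaisle length needed in part (i) is correct up to an additive constant. Let $\alpha^*$ be the state with $x=(2,\dots,2)$ and parts $\{j,n+1-j\}$.

\begin{thm}
\label{thm:short}
If $n\ge4$ and $L<\lfloor3n/2\rfloor-5$, then for any $m$, every instance has a minimal tour subgraph that does not have state $\alpha^*$ at any cut.
\end{thm}

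\section{Proofs}
\label{proofs}

We first restate Theorem \ref{thm:dunn} in terms of skeletons. We then show that any skeleton of width less than $L$ can be forced by a pick list, up to equivalence, and apply this to suitable skeletons.

\begin{lem}
\label{lem:normal}
Every instance has a minimal tour subgraph that either has no horizontal edge or equals $S+D$, where $S$ is a skeleton, $D$ consists of vertical double edges, and no path in $D$ joins two vertices of $S$. Moreover, $S$ may be replaced by any equivalent skeleton.
\end{lem}

\begin{proof}
Take $T$ from Theorem \ref{thm:dunn} and suppose that it has a horizontal edge. Let $S$ consist of its horizontal edges and singly traversed subaisles, and let $D$ be the rest. All edges of $D$ are double, so $S$ has even degrees.

If $S$ were disconnected, a vertical path in $D$ would join two of its components, with no interior vertex in $S$. Each end of this path meets at most one subaisle of $S$ and has positive even degree in $S$, so it meets a horizontal edge. The path would be a connecting double edge. Hence $S$ is connected.

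Since all double edges of $T$ are bridges, $S$ is a skeleton and no path in $D$ joins two of its vertices. Replacing $S$ by an equivalent skeleton preserves the length and the conditions of Theorem \ref{thm:euler}.
\end{proof}

A \emph{cover} of a skeleton $S$ is a connected grid multigraph with even degrees that contains every vertex and every subaisle of $S$. It need not contain the horizontal edges of $S$.

\begin{lem}
\label{lem:cover}
Let $S$ be a skeleton of width $W<L$, and let $\gamma=\min\{1,L-W\}$. Every cover $K$ of $S$ is either a skeleton equivalent to $S$ or satisfies $|K|\ge|S|+\gamma$.
\end{lem}

\begin{proof}
Suppose first that $K$ lies in the bounding rectangle of $S$. For a set $H$ of horizontal edges and a set $F$ of subaisles, let $\kappa(H,F)$ be the number of components of the graph $(V,H\cup F)$, and put
\begin{equation*}
\varphi(H,F)=|H|+2\kappa(H,F).
\end{equation*}
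Adding or deleting one horizontal edge changes $\varphi$ by $\pm1$.

Let $U'$ be the vertex set of $K$, $X'$ its set of horizontal edges of odd multiplicity, and $Y'$ its set of subaisles. Define $U,X,Y$ likewise for $S$. The graph $(U',X'\cup Y')$ has $\kappa(X',Y')-|V\setminus U'|$ components, and $K$ links them by horizontal edges of even multiplicity. The horizontal length of $K$ is therefore at least
\begin{equation}
\label{eq:horizontal}
\varphi(X',Y')-2|V\setminus U'|-2.
\end{equation}
For $S$ the corresponding bound holds with equality.

Both $K$ and $S$ cross each block an even number of times. Thus the subaisle copies that $K$ has in addition to those of $S$ can be split into $p$ pairs, each pair lying in one block. By \eqref{eq:horizontal},
\begin{equation}
\label{eq:difference}
|K|-|S|\ge2pL+\varphi(X',Y')-\varphi(X,Y)+2|U'\setminus U|.
\end{equation}

Start with $(H,F)=(X,Y)$ and process the pairs in turn. For a pair $e,f$ in aisles $a\le b$, let $R$ be the $2(b-a)$ horizontal edges between these aisles along the top and bottom of the block. Replace $H$ by the symmetric difference $H\triangle R$, and $F$ by $F\cup\{e,f\}$, in three steps:
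\begin{enumerate}[(i)]
\item add the edges of $R$ that are missing from $H$;
\item add $e$ and $f$ to $F$;
\item delete the edges of $R$ that were in $H$ before step (i).
\end{enumerate}
Steps (i) and (iii) together lower $\varphi$ by at most $2(b-a)$. During step (ii) all of $R$ is present, so $\kappa$ falls by at most one. If $b-a=W$, it does not fall at all, because $S$ has a subaisle in this block that already joins the two sides of $R$. In either case, the pair lowers $\varphi$ by at most $2W$.

At the end $F=Y'$, and $H$ has the same odd-degree vertices as the vertical part of $K$, hence as $X'$. The horizontal edges of the grid form a forest, so $H=X'$. Now \eqref{eq:difference} gives
\begin{equation*}
|K|-|S|\ge2p(L-W)+2|U'\setminus U|.
\end{equation*}
This settles the case $p\ge1$. If $p=0$, then $X'=X$, $Y'=Y$, and $|K|-|S|$ is a nonnegative integer. It is zero only if $U'=U$ and the bound \eqref{eq:horizontal} is attained. In that event the edges of $X$ are single in $K$, and its other horizontal edges are double and form a spanning tree on the components of $(U,X\cup Y)$. So $K$ is a skeleton equivalent to $S$.

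Finally, suppose that $K$ leaves the bounding rectangle. Move each vertex of an Euler tour of $K$ to the nearest point of the rectangle. Each edge keeps its length or collapses, and at least one collapses. The result is a cover inside the rectangle, so it has length at least $|S|$. As $L>1$, we obtain $|K|\ge|S|+1$.
\end{proof}

We now construct a pick list for a skeleton $S$ of width less than $L$. Closely spaced items force traversals, a device also used in the examples of \cite{revenant}. Choose an integer $q\ge4$ such that $\delta=L/q$ satisfies $4mn\delta<\gamma$. In each subaisle of $S$, place items at heights $\delta,2\delta,\dots,L-\delta$. For each vertex $v$ of $S$ that meets no subaisle of $S$, place one item at distance $\delta$ above $v$, or below $v$ if it lies on cross-aisle $n$. We call this item the \emph{marker} of $v$, and the double edge from $v$ to it a \emph{stub}. Let the depot be any vertex of $S$.

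\begin{lem}
\label{lem:force}
The minimal tour subgraphs of this instance are exactly the skeletons equivalent to $S$, with all stubs added.
\end{lem}

\begin{proof}
These graphs are tour subgraphs of a common length, which is at most $|S|+2mn\delta$. Let $T$ be minimal. In any subaisle, $T$ omits at most one edge, since otherwise an item would be cut off from the depot. If it omits none, the subaisle is traversed once or twice in full. If it omits one, all the other edges of the subaisle are double.

Wherever the omitted edge has length $\delta$, add two copies of it. Wherever the omitted edge is longer, the subaisle is not in $S$ and holds only stubs, which we delete together with their markers. The result $K$ is a connected grid multigraph with even degrees, and it contains every subaisle of $S$. It also contains every vertex that has a marker, because either the marker's subaisle is in $K$ or its stub was in $T$. Hence $K$ is a cover, and
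\begin{equation*}
|K|\le|T|+2mn\delta\le|S|+4mn\delta<|S|+\gamma.
\end{equation*}
By Lemma \ref{lem:cover}, $K$ is a skeleton equivalent to $S$. It has no double subaisle, so no edge was added, and it traverses no subaisle containing a marker. Thus $T$ is $K$ with all stubs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We treat the two ranges of $L$ separately.

\paragraph{Case 1: $L>m-1$}
A family of the stated form is sufficient by Lemma \ref{lem:normal}. Conversely, every skeleton has width less than $L$, so by Lemma \ref{lem:force} a sufficient family meets every class. The zero pattern is needed when all of $P$ lies in one aisle.

\paragraph{Case 2: $L\le m-1$, $m\ge4$ and $n\ge5$}
We build a cycle $Z$. For even $m$, traverse every aisle from cross-aisle $1$ to cross-aisle $4$. Join aisles $i$ and $i+1$ along cross-aisle $1$ when $i$ is odd, and along cross-aisle $4$ when $i$ is even. Extend the first and last aisles to cross-aisle $5$ and join them along it. For odd $m$, draw this cycle for $m-1$ aisles on aisles $2,\dots,m$, and replace the subaisle $v_{2,2}v_{2,3}$ by the path $v_{2,2}v_{1,2}v_{1,3}v_{2,3}$.

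In both cases $Z$ contains $e=v_{1,2}v_{1,3}$, $f=v_{m,2}v_{m,3}$, and every vertex of cross-aisles $2$ and $3$. Let $R$ consist of one copy of each edge of these two cross-aisles, and put $S=Z+R-e-f$. All degrees of $S$ are even. It is connected, because aisle $3$ joins the two sides of $R$ and both paths of $Z-e-f$ end on $R$. For even $m$ it has no double edge. For odd $m$ its only double edges are the pendant ones at $v_{1,2}$ and $v_{1,3}$, and these vertices have no other horizontal neighbors. So $S$ is a skeleton and is alone in its class.

A minimal tour subgraph $T$ with the pattern of $S$ contains $S$. Then $T-R+e+f$ contains $Z$, so it is still connected, and it is a tour subgraph with a different pattern. Its length is $|T|-2(m-1)+2L\le|T|$. The family of all patterns except that of $S$ is therefore sufficient.
\end{proof}

For Theorem \ref{thm:states}, we need skeletons with a prescribed state that are alone in their classes. We draw the two sides of cut $c$ separately, as in Figure \ref{fig:match}. \emph{Depth} $t$ refers to aisle $c+1-t$ on the left and to aisle $c+t$ on the right.

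\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[gray!30] (1,1) grid (9,4);
\draw[thick,double,double distance=2.5pt] (2,1)--(8,1);
\draw[thick,double,double distance=2.5pt] (2,4)--(7,4);
\draw[very thick] (1,1) rectangle (2,4);
\draw[very thick] (5,2) rectangle (8,3);
\draw[very thick] (8,1) rectangle (9,2);
\draw[dashed] (6.5,0.6)--(6.5,4.4) node[above] {cut $6$};
\foreach \i in {3,...,7}{
  \draw[fill=white] (\i,1) circle (3pt);
  \draw[fill=white] (\i,4) circle (3pt);}
\foreach \i in {6,7}{
  \draw[fill=white] (\i,2) circle (3pt);
  \draw[fill=white] (\i,3) circle (3pt);}
\fill (1,1) circle (3pt);
\node[below] at (1,0.9) {depot};
\foreach \j in {1,...,4}{\node at (0.4,\j) {$\j$};}
\end{tikzpicture}
\caption{The skeleton for $x=(2,1,1,2)$ with left parts $\{1,4\},\{2,3\}$ and right parts $\{1,2,3\},\{4\}$. Open circles are the vertices that receive markers.}
\label{fig:match}
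\end{figure}

\begin{proof}[Proof of Theorem \ref{thm:states}]
We begin with the construction.

\paragraph{Preliminary: drawing one side}
Let $(x,\pi)$ be a state. The \emph{range} of a part $B$ is the interval $[\min B,\max B]$. On the left side only, we extend the range of the part containing $\min\supp x$ down to $1$. Since $\pi$ is noncrossing, two parts either have disjoint ranges, or one is \emph{nested} in the other, lying between two consecutive elements of it.

Put $d(B)=1$ if the range of $B$ is a single cross-aisle. Otherwise put $d(B)=3+\max d(B')$, where $B'$ runs over the parts nested in $B$ and an empty maximum is $0$. If the range has $r$ elements, nested ranges have at most $r-2$. Induction gives $d(B)\le\lfloor3r/2\rfloor\le c$.

If $d(B)=1$, the \emph{piece} for $B$ is one vertex at depth $1$ on its cross-aisle. Otherwise write $d=d(B)$ and $\sigma_j=\sum_{l\in B,\,l\le j}x_l$, and draw the piece as follows:
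\begin{enumerate}[(i)]
\item Traverse the aisle at depth $d-1$ once over the whole range. This path is the \emph{spine}.
\item For each $j\in B$, use cross-aisle $j$ with multiplicity $x_j$ from depth $1$ to the spine.
\item Whenever $j$ and $j+1$ are in the range and $\sigma_j$ is even, traverse the subaisle between them at depth $d$ once. Join both ends of each maximal \emph{run} of these subaisles to the spine by single horizontal edges.
\end{enumerate}
On the left, we finally extend the piece that meets cross-aisle $1$ to the depot, by double edges from its leftmost vertex on that cross-aisle.

Each piece is connected. Once the cut edges are added with multiplicities $x_j$, all its degrees are even. This is clear away from the spine. The number of subaisles drawn between cross-aisles $j$ and $j+1$ has the parity of $\sigma_j$. Hence the two vertices on cross-aisle $j$ at depths $d-1$ and $d$ have total degree congruent to $\sigma_{j-1}+\sigma_j+(\sigma_j-\sigma_{j-1})\equiv0\pmod 2$. The one at depth $d$ has even degree, so the spine vertex does too.

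If $B'$ is nested in $B$, then within the range of $B'$ the piece for $B$ uses only depths $d(B)-1$ and $d(B)$, while the piece for $B'$ uses depths at most $d(B)-3$. Different pieces are therefore disjoint and never horizontally adjacent. At depth $1$, exactly the cross-aisles in $\supp x$ are occupied.

\paragraph{Preliminary: joining two sides}
For states $\alpha=(x,\pi)$ and $\beta=(y,\rho)$, let $\Gamma(\alpha,\beta)$ be the bipartite multigraph whose nodes are the parts of $\pi$ and the parts of $\rho$. Each $j\in\supp x\cap\supp y$ gives an edge between the two parts containing it. We call $\beta$ a \emph{match} for $\alpha$ if $y=x$, the graph $\Gamma(\alpha,\beta)$ is connected, each edge $j$ with $x_j=2$ is a bridge of it, and the right drawing of $\beta$ has depth at most $7$.

For a match, draw $\alpha$ on the left and $\beta$ on the right, and add the cut edges. Contracting each spine with its runs turns this graph into a subdivision of $\Gamma(\alpha,\beta)$, with the edges $j$ for which $x_j=2$ doubled, and possibly a pendant path to the depot. So the graph is a skeleton $S$. It fits in the warehouse and has width at most $c+6<L$.

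An unused horizontal edge between two vertices of $S$ can only join a spine to one of its own runs, and these are already connected by single edges. Thus no other spanning tree of double edges exists, and $S$ is alone in its class. Apply Lemma \ref{lem:force}, with one value of $\delta$ small enough for all matches. It gives a pick list with a unique minimal tour subgraph, which we write as $\Lh(\alpha)+\Rh(\beta)$. Here $\Lh(\alpha)$ is the left part and $\Rh(\beta)$ is the rest. The first, together with the items in aisles $1,\dots,c$, depends only on $\alpha$. The second, together with the other items, depends only on $\beta$.

\paragraph{Part (i)}
Let $\alpha=(x,\pi)$ and $A=\supp x$. Let $I$ be a nonempty set of consecutive elements of $A$ on which $x$ has even sum. Suppose that $I=A$, or that some part of $\pi$ meets both $I$ and $A\setminus I$. We claim that $\alpha$ has a match $\beta_I$ each of whose parts lies in $I$ or in $A\setminus I$.

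Start with the parts $I$ and $A\setminus I$, omitting the second if it is empty. This gives a state for which $\Gamma$ is connected. While some edge $j$ with $x_j=2$ lies on a cycle of $\Gamma$, split $j$ off as a singleton part on the right. This preserves connectivity, even sums and the noncrossing property. The process stops with at most two nonsingleton parts, so the depth is at most $1+3+3=7$. This proves the claim. Taking $I=A$ proves part (i), since the resulting tour subgraph has state $\alpha$.

\paragraph{Part (ii)}
We argue in the manner of the Myhill--Nerode theorem \cite{nerode}. Let $\beta$ match $\alpha$ and $\beta'$ match $\alpha'$. Suppose that paths carrying the two minimal tour subgraphs pass through the same node of $Q_c$. Form a pick list from the left items of the first instance and the right items of the second. For this list, the first path up to $Q_c$ followed by the rest of the second is a path of the program. By exactness, $\Lh(\alpha)+\Rh(\beta')$ is a tour subgraph, and likewise $\Lh(\alpha')+\Rh(\beta)$. Every piece has at least one item on it or on its stubs. Theorem \ref{thm:euler} therefore gives:
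\begin{quote}
$(*)$ The vectors of $\alpha$ and $\alpha'$ agree modulo $2$, and both $\Gamma(\alpha,\beta')$ and $\Gamma(\alpha',\beta)$ are connected.
\end{quote}

In a deterministic program, the node of $Q_c$ reached by $\Lh(\alpha)$ does not depend on the match. Suppose that distinct states $\alpha=(x,\pi)$ and $\alpha'=(x',\pi')$ reach the same node. Then $(*)$ holds for all choices of matches, and in particular $x\equiv x'\pmod2$.

\emph{Case 1: $x\ne x'$.} By symmetry, assume $x_j=2$ and $x'_j=0$. If $\{j\}$ is a part of $\pi$, it is isolated in $\Gamma(\alpha,\beta')$ for any match $\beta'$ of $\alpha'$. Otherwise the match $\beta_{\{j\}}$ of $\alpha$ exists, and its part $\{j\}$ is isolated in $\Gamma(\alpha',\beta_{\{j\}})$. Both contradict $(*)$.

\emph{Case 2: $x=x'$.} By symmetry, assume that $a$ and $b$ lie in one part of $\pi$ but in different parts of $\pi'$. For any part $B$ of $\pi'$, the set $A\cap[\min B,\max B]$ is a union of parts of $\pi'$, because $\pi'$ is noncrossing. For at least one of the two parts containing $a$ and $b$, this set contains only one of them: take the inner part if they are nested, and either part otherwise. Call this set $I$. Then the match $\beta_I$ of $\alpha$ exists. No part of $\alpha'$ or of $\beta_I$ meets both $I$ and $A\setminus I$, so $\Gamma(\alpha',\beta_I)$ is disconnected. This contradicts $(*)$.

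Hence the $N(n)$ states reach distinct nodes.

\paragraph{Part (iii)}
The derivation of $(*)$ did not use determinism. It suffices to give many matched pairs such that any two violate $(*)$, that is, a fooling set \cite{kn}.

Choose $O\subseteq\{1,\dots,n\}$ of size $2k\ge2$, disjoint subsets $E_\ell,E_r$ of its complement, and $J\subseteq\{1,\dots,k-1\}$. Let $x$ be $1$ on $O$, $2$ on $E_\ell\cup E_r$, and $0$ elsewhere. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_k$, depending only on $O$, each containing two elements of $O$.

To obtain $\pi$, merge $I_t$ with $I_{t+1}$ for each $t\in J$, intersect the merged intervals with $O\cup E_\ell$, and add the elements of $E_r$ as singletons. To obtain $\rho$, merge for $t\notin J$, intersect with $O\cup E_r$, and add the elements of $E_\ell$ as singletons. Then $\beta=(x,\rho)$ matches $\alpha=(x,\pi)$. Indeed, consecutive intervals are joined on one side, every edge $j$ with $x_j=2$ is pendant in $\Gamma$, and the depth is at most $4$.

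Let $(\alpha',\beta')$ arise from a different choice $O',E'_\ell,E'_r,J'$. If $O\ne O'$, the parities differ. Otherwise, after possibly exchanging the two choices, one of the following holds.
\begin{enumerate}[(a)]
\item Some $j$ lies in $E_r\setminus E'_r$. In $\Gamma(\alpha,\beta')$, the left part $\{j\}$ is isolated or adjacent only to a right part $\{j\}$. It is thus separated from the parts meeting $O$.
\item Some $j$ lies in $E_\ell\setminus E'_\ell$. The same argument applies to the right part $\{j\}$ in $\Gamma(\alpha',\beta)$.
\item Some $t$ lies in $J'\setminus J$. No part of $\alpha$ or $\beta'$ spans the boundary between $I_t$ and $I_{t+1}$, so $\Gamma(\alpha,\beta')$ is disconnected.
\end{enumerate}
In each case $(*)$ fails. Hence $|Q_c|\ge\sum_{k\ge1}\binom n{2k}2^{k-1}3^{n-2k}$, which equals the stated bound by the binomial theorem.
\end{proof}

The hypothesis $c\ge\lfloor3n/2\rfloor$ was used only to fit the left drawings into $c$ aisles. For $2\le k\le n$, stack $\lfloor n/k\rfloor$ arbitrary states on consecutive groups of $k$ cross-aisles, starting from cross-aisle $1$. The resulting states have depth at most $\lfloor3k/2\rfloor$. With $c=\lfloor3k/2\rfloor$, $m\ge c+7$ and $L>c+6$, the proof of part (ii) therefore gives $|Q_c|\ge N(k)^{\lfloor n/k\rfloor}$. So for deterministic programs, every exponential base below $4+\sqrt8$ is already ruled out at some subaisle length independent of $n$.

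\begin{proof}[Proof of Theorem \ref{thm:short}]
Take a minimal tour subgraph from Lemma \ref{lem:normal}. We may assume that it has a horizontal edge, so $T=S+D$. Choose $S$ within its class to minimize the sum of the indices of the cuts containing its double edges. No path in $D$ joins two vertices of $S$, so $S$ and $T$ have the same states.

Suppose that the state at some cut $c$ is $\alpha^*$. For $j\le\lceil n/2\rceil$, let $C_j$ be the component of the left part of $S$ corresponding to $\{j,n+1-j\}$. No two of these components have horizontally adjacent vertices in aisles $1,\dots,c$. Otherwise a path in $S$ between those vertices would use a double edge of cut $c$. Replacing it by a double edge between the adjacent vertices would give an equivalent skeleton with a smaller sum.

Measure depth to the left as before, so that aisle $c+1$ has depth $0$. Let \emph{arm} $j$ be the maximal path of $S$ running left along cross-aisle $j$ from depth $0$, and let $t_j\ge1$ be its length. Below we consider only subaisles in the left part of $S$. Put $k=\lfloor n/2\rfloor$. We show by induction on $j=1,\dots,k$ that there is an $s_j\ge1$ such that:
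\begin{enumerate}[(i)]
\item the first $s_j$ edges of arm $j$ are double, and $t_j\ge s_j+1$;
\item if $j<\lceil n/2\rceil$, then $s_j\ge t_{j+1}+2$.
\end{enumerate}

No subaisle leaves arm $j$ downward. This is clear for $j=1$. For $j>1$ we have $t_{j-1}>t_j$, so the vertices directly below the arm belong to $C_{j-1}$. Since $C_j$ also meets cross-aisle $n+1-j$, some subaisle leaves the arm upward. Let $s_j$ be the least depth of such a subaisle. The cut edge is double, so parity makes the first $s_j$ edges double and the next one single, proving (i). The upper end of that subaisle belongs to $C_j$. If $j<\lceil n/2\rceil$, it can neither lie on arm $j+1$ nor be horizontally adjacent to it, proving (ii).

It follows that $s_j\ge s_{j+1}+3$ for $j<k$. Also $s_k\ge1$, and $s_k\ge3$ when $n$ is odd. In both cases
\begin{equation*}
s_1>s_2\ge\lfloor3n/2\rfloor-5>L.
\end{equation*}
Remove one copy of each of the first $s_2$ edges of arms $1$ and $2$. Add one traversal between these two cross-aisles at depth $0$, and another at depth $s_2$. Like the transformation in \cite{dunn}, this changes multiplicities by one around a rectangle, so all degrees stay even. Every edge of $T$ retains a copy, so the result is a tour subgraph. Its length is $|T|-2s_2+2L<|T|$, a contradiction.
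\end{proof}

\section{Conclusion}

In an evenly spaced warehouse whose subaisles are longer than its width, excluding connecting and redundant double edges exhausts the possible restrictions on cross-aisle travel, up to the choice among equivalent skeletons. Once subaisles exceed $\lfloor3n/2\rfloor+6$ aisle spacings and there are enough aisles, the classical state spaces are the smallest possible for exact deterministic aisle-by-aisle programs, apart from at most the two trivial states. A smaller state space must therefore rely on something outside these hypotheses. Examples are short subaisles, restricted pick lists, nondeterministic transitions, or pruning based on computed costs, as in the rank-based method \cite{bckn}. For nondeterministic programs with long subaisles, the best exponential base lies between $3+\sqrt2$ and $4+\sqrt8$, and we leave its value open.

\end{document}
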